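\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\ZZ{\mathbb Z}
\def\WW{\mathbb W}\def\XX{\mathbb X}\def\KK{\mathbb K}\def\EE{\mathbb E}
\def\hK{\widehat{\mathbb K}}\def\tn{|\!|\!|}\def\dd{\mathsf d}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Eigenvalue Bounds for Kernel Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quadrature rule with $N$ nodes turns the integral representation of a kernel into an explicit feature map. Cloninger, Le Gia and Mhaskar bounded the resulting error in the eigenvalues of an $M\times M$ Gram matrix by a multiple of $M\epsilon(V)$. Here $\epsilon(V)$ is the distance of the features from a space $V$ whose products are integrated exactly. We prove that a positive rule adapted to the data achieves $CM\epsilon(V)^2N^{-3/4}$, and that this is optimal. For large random samples, the rule needs to depend only on the distribution. No smoothness is required, so the Monte Carlo rate $N^{-1/2}$ can be beaten for the eigenvalues of every square integrable feature map, although it cannot be beaten in the spectral norm. We apply the results to the Gaussian kernel and to arc-cosine kernels on the sphere.
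\end{abstract}

\maketitle

\section{Introduction}

A kernel method on data $x_1,\dots,x_M$ works with the matrix $\KK=[K(x_k,x_j)]$, which is too large to store when $M$ is large. Suppose that
\begin{equation}\label{eq:kernel}
K(x,y)=\int_\WW G(w,x)\overline{G(w,y)}\,d\mu^*(w).
\end{equation}
Replacing $\mu^*$ by a positive measure $\nu$ with $N$ nodes gives a matrix $\hK$ that is described by $N$ features per data point. We ask how close the eigenvalues $\tau_j$ of $\hK$ can be to the eigenvalues $\sigma_j$ of $\KK$.

Cloninger, Le Gia and Mhaskar \cite[Theorem 2.1]{CLM} proved that
\begin{equation}\label{eq:CLM}
\max_j|\sigma_j-\tau_j|\le 4(1+|\nu|)\,M\,\tn G\tn\,\epsilon(V)
\end{equation}
whenever $\nu$ integrates $|f|^2$ exactly for all $f$ in a space $V$. Here $|\nu|$ is the total variation, $\tn G\tn$ bounds the features $G(\cdot,x)$, and $\epsilon(V)$ bounds their distance from $V$. If $\dim V=n$, such a rule needs at least $n$ nodes, and in general about $n^2$.

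Their proof estimates the spectral norm of $\KK-\hK$ and applies Weyl's inequality. This step is costly, because the largest part of $\KK-\hK$ rotates the eigenvectors and hardly moves the eigenvalues. We show that for every $N\ge 3n^2+5$ there is a positive rule with the same exactness property, at most $N$ nodes, and
\begin{equation}\label{eq:new}
\max_j|\sigma_j-\tau_j|\le C\,M\,\epsilon(V)^2\,N^{-3/4},
\end{equation}
where $C$ is an absolute constant.

Unlike \eqref{eq:CLM}, this is a statement about a rule chosen with knowledge of the data. Some such knowledge is necessary. Consider all feature maps that can be approximated within $(n+1)^{-\alpha}$ from a space of dimension $n$, for every $n$. The worst-case errors with $N$ nodes are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
eigenvalues, one rule for all data & at least $cMN^{-\alpha}$ & Proposition~\ref{prop:barriers}(b)\\
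spectral norm, rule adapted to the data & at least $cMN^{-\alpha-1/2}$ & Proposition~\ref{prop:barriers}(a)\\
eigenvalues, rule adapted to the data & of exact order $MN^{-\alpha-3/4}$ & Theorem~\ref{thm:minimax}\\ \hline
\end{tabular}
\end{center}
By the second row, no estimate of $\|\KK-\hK\|$, for any rule, can yield \eqref{eq:new}.

\subsection{Related work}

\paragraph{\bf Random features.}
Independent sampling of the nodes \cite{RR} gives errors of order $N^{-1/2}$. Eigenvalues generally fluctuate at this order as well; see Koltchinskii and Gin\'e \cite{KG}. Leverage score sampling \cite{Avron,BachQ} adapts the nodes to the data or their distribution. It reduces the number of features needed for a given relative accuracy, but keeps the exponent $1/2$.

\paragraph{\bf Deterministic feature maps.}
Rules that are exact for polynomials are studied in \cite{Dao,SA,CLM}. They converge very quickly for analytic features on a fixed bounded domain. Their guarantees are obtained by comparing the kernels or the matrices themselves.

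\paragraph{\bf Sparsification.}
The strongest general results on adapted rules come from the barrier method of Batson, Spielman and Srivastava \cite{BSS}, and from its dimension-free forms \cite{CNW,CDKU}. These give a spectral norm error of order $(\sigma_1\tr\KK/N)^{1/2}+\tr\KK/N$. Reis and Rothvoss \cite{ReisRothvoss} obtained sparsifiers by repeated partial colouring. Linear constraints were added in \cite{JRT}, and a deterministic potential argument was given in \cite{LWZ}. Our Lemmas~\ref{lem:colour} and~\ref{lem:discrete} are variants of these results, for which we give a short proof. Bartel \cite{Bartel} uses equiangular tight frames to obtain lower bounds for Marcinkiewicz--Zygmund inequalities. Our lower bound rests on the same mechanism; the new point is that it can be attained for every spectrum.

\paragraph{\bf Eigenvalue perturbation.}
An off-diagonal perturbation moves eigenvalues only to second order when there is a spectral gap \cite{Mathias,LiLi}. We have no gap, and the off-diagonal block is large. Lemma~\ref{lem:perturb} handles this by a block factorization of the kind used by Mathias and Stewart \cite{MS}.

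\subsection{Contributions}

\begin{enumerate}
\item \textbf{A second order eigenvalue bound.} Theorem~\ref{thm:main} proves \eqref{eq:new}, together with a bound for the $\ell^2$ eigenvalue discrepancy measured in the experiments of \cite{CLM}. The same rule improves the remaining conclusions of \cite[Theorem 2.1]{CLM} by a factor of order $N^{-1/2}$.
\item \textbf{Rules fixed before the sample is drawn.} Theorem~\ref{thm:sample} gives the same rate for large independent samples.
\item \textbf{Optimality.} Theorem~\ref{thm:minimax} gives matching bounds for every prescribed sequence of degrees of approximation. The relevant dimension is asymptotically $\sqrt N$.
\item \textbf{Concrete kernels.} For the Gaussian kernel, the worst-case error has exact order $MN^{-3/4}$ in every dimension. For the ReLU kernel on $\mathbb S^3$, the rate $N^{-1/3}$ given by \cite{CLM} becomes $N^{-5/4}$ for arbitrary data. For large uniform samples it becomes $N^{-2}$, with the rules of \cite{CLM} unchanged.
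\end{enumerate}

Section~\ref{sec:main} states the main results and proves the upper bounds. Section~\ref{sec:fourier} contains the lower bounds and treats Fourier features. Section~\ref{sec:sphere} treats the sphere.

\section{Main results}\label{sec:main}

\subsection{Set up}
Let $\mu^*$ be a positive $\sigma$-finite measure on $\WW$, and let $\mathcal L^2$ be the space of everywhere defined, square integrable, complex functions on $\WW$. Let $\XX$ be a set, let $G(\cdot,x)\in\mathcal L^2$ for $x\in\XX$, and define $K$ by \eqref{eq:kernel}. For a finite dimensional space $V\subset\mathcal L^2$, the symbols $\tn G\tn$ and $\epsilon(V)$ denote any positive numbers with
\begin{equation}\label{eq:eps}
\sup_{x\in\XX}\|G(\cdot,x)\|_{L^2}\le\tn G\tn,\qquad
\sup_{x\in\XX}\inf_{f\in V}\|G(\cdot,x)-f\|_{L^2}\le\epsilon(V).
\end{equation}
In \cite{CLM} the norm is $\max(\|f\|_{L^1},\sup|f|)\ge\|f\|_{L^2}$, so the values used there are admissible here. The examples in Section~\ref{sec:lower} satisfy \eqref{eq:eps} in this larger norm too.

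A finitely supported real measure $\nu$ is a \emph{quadrature measure for $V$} if $\int|f|^2d\nu=\int|f|^2d\mu^*$ for all $f\in V$. By polarization, it then integrates $f\bar h$ exactly for all $f,h\in V$. Let $D(V)$ be the dimension of the real span of $\{|f|^2:f\in V\}$. Then $D(V)\le(\dim V)^2$.

Given $x_1,\dots,x_M\in\XX$, let $g(w)=(G(w,x_k))_{k=1}^M$, so that
\[
\KK=\int gg^*\,d\mu^*,\qquad \hK=\int gg^*\,d\nu .
\]
Their eigenvalues are $\sigma_1\ge\dots\ge\sigma_M$ and $\tau_1\ge\dots\ge\tau_M$. We write $\dd_p(\nu)$ for the $\ell^p$ norm of $(\sigma_j-\tau_j)_j$. Thus $\dd_\infty$ is the left side of \eqref{eq:CLM}, and $\dd_2$ is the discrepancy $F_M$ of \cite{CLM}.

The Euclidean norm is $|\cdot|$, the Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_\infty$ is the spectral norm. We write $A\preceq B$ if $B-A$ is positive semi-definite. We will use the elementary inequality
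\begin{equation}\label{eq:rankone}
\|aa^*-bb^*\|_2\le(|a|+|b|)\,|a-b|.
\end{equation}

\subsection{Main theorems}
In the next three theorems, $0<\eta<1$, and the positive constants $c,C,N_0$ depend only on $\eta$.

\begin{theorem}\label{thm:main}
Let $U,V\subset\mathcal L^2$ be finite dimensional spaces, and let $N$ be an integer with
\begin{equation}\label{eq:budget}
N\ge(1+\eta)\big((\dim U)^2+D(V)+3\big).
\end{equation}
For any $x_1,\dots,x_M\in\XX$ there is a positive quadrature measure $\nu$ for $V$, with at most $N$ nodes, such that
\begin{align}
\dd_\infty(\nu)&\le CM\,\epsilon(U)^2\,N^{-3/4},\label{eq:dinf}\\
\dd_2(\nu)&\le CM\,\epsilon(U)\min\{\epsilon(U),\epsilon(V)\}\,N^{-1/2},\label{eq:dtwo}\\
\|\KK-\hK\|_2&\le\varepsilon:=CM\,\tn G\tn\,\epsilon(V)\,N^{-1/2}.\label{eq:frob}
\end{align}
In particular, for $\lambda>0$ and $\Delta\ge\varepsilon/(\lambda+\sigma_M)$,
\begin{equation}\label{eq:ridge}
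(1-\Delta)(\KK+\lambda I)\preceq\hK+\lambda I\preceq(1+\Delta)(\KK+\lambda I).
\end{equation}
If $\mu^*$ is finite, then also $\nu(\WW)=\mu^*(\WW)$.
\end{theorem}

The choice $U=V$, $\eta=1/2$ gives \eqref{eq:new}. The choice $U=V=\{0\}$ gives $\dd_\infty\le CM\tn G\tn^2N^{-3/4}$ with no approximation hypothesis. Distinct spaces are useful when $D(V)$ is comparable to $\dim V$, as it is for polynomials in a fixed number of variables.

\begin{theorem}\label{thm:sample}
Assume \eqref{eq:budget}. Suppose that $\mu^*$ is a probability measure, that $|G|\le\tn G\tn$, and that $\{G(\cdot,x):x\in\XX\}$ is totally bounded in the uniform norm. Let $\rho$ be a probability measure on $\XX$ for which $x\mapsto G(\cdot,x)$ is Borel measurable in that norm. There is a probability measure $\nu$ with at most $N$ nodes, which is a quadrature measure for $V$, such that for every $M$ and independent $x_1,\dots,x_M$ with law $\rho$,
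\[
\EE\,\dd_\infty(\nu)\le C\Big(M\,\epsilon(U)^2N^{-3/4}+\sqrt M\,\tn G\tn\,\epsilon(U)\Big).
\]
\end{theorem}

To state optimality, fix numbers $e_0\ge e_1\ge\dots>0$. Let $\mathcal C$ be the class of all $(\WW,\mu^*,\XX,G)$ such that, for every $n\ge0$, the value $\epsilon(V_n)=e_n$ is admissible for some space $V_n$ of dimension at most $n$. Put
\[
\mathcal E_p(M,N)=\sup_{\mathcal C}\ \sup_{x_1,\dots,x_M}\ \inf_\nu\ \dd_p(\nu),
\]
where $\nu$ runs over the positive measures with at most $N$ nodes.

\begin{theorem}\label{thm:minimax}
For $2\le p\le\infty$, $N\ge N_0$ and $M\ge2\sqrt N$,
\[
c\,M\,e_{\lceil(1+\eta)\sqrt N\rceil}^2\,N^{-\frac34+\frac1{2p}}
\le\mathcal E_p(M,N)\le
C\,M\,e_{\lfloor(1-\eta)\sqrt N\rfloor}^2\,N^{-\frac34+\frac1{2p}}.
\]
The lower bound remains true if $\nu$ may have weights of both signs.
\end{theorem}

The proofs use three lemmas. The first concerns two matrices with the same compression to a leading eigenspace. It says that, in comparing their eigenvalues, we may treat all the leading eigenvalues as if they had the size of the threshold.

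\begin{lemma}\label{lem:perturb}
Let $A,B$ be positive semi-definite matrices of the same size, and let $\theta>0$. Let $P$ be the spectral projection of $A$ for $(\theta,\infty)$, and put
\[
Q=I-P,\qquad \Theta=\sqrt\theta A^{-1/2}P+Q,\qquad Z=\Theta(B-A)\Theta,
\]
where the inverse is taken on the range of $P$. If $PBP=PAP$, there is a unitary $O$ such that $OA^{1/2}P=B^{1/2}P$ and
\[
\|B-OAO^*\|_p\le4\big(1+\|Z\|/\theta\big)^{1/2}\|Z\|_p,\qquad 1\le p\le\infty.
\]
\end{lemma}

\begin{proof}
Put $Y=B^{1/2}$, $S=YA^{-1/2}P$ and $\omega=(1+\|Z\|/\theta)^{1/2}$. The hypothesis gives $S^*S=P$. Hence $\Pi=SS^*$ is the orthogonal projection onto the range of $YP$. Let $L=\Pi YQ$. Since $PAQ=0$,
\[
L=SA^{-1/2}PBQ=\theta^{-1/2}SZQ.
\]
Also, $\|YQ\|^2=\|QAQ+QZQ\|\le\theta\omega^2$. Therefore
\[
\|L\|\le\|YQ\|,\qquad \|YQ\|\,\|L\|_p\le\omega\|Z\|_p .
\]

Let $W=Y-L$. We compare $WW^*$ with $B$, and $W^*W$ with $A$. Since $L=LQ$,
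\[
B-WW^*=(I-\Pi)YQL^*+L(YQ)^*,
\]
so $\|B-WW^*\|_p\le2\omega\|Z\|_p$. The matrices $WP=YP$ and $WQ=(I-\Pi)YQ$ have orthogonal ranges, so
\begin{equation}\label{eq:WW}
W^*W=PBP+QBQ-L^*L=A+QZQ-L^*L.
\end{equation}
Thus $\|W^*W-A\|_p\le(1+\omega)\|Z\|_p$.

Write $W=O(W^*W)^{1/2}$ with $O$ unitary. Then $WW^*=O(W^*W)O^*$, and the estimate follows. By \eqref{eq:WW}, the matrix $W^*W$ commutes with $P$ and equals $A$ on its range. Hence $OA^{1/2}P=WP=YP$.
\end{proof}

The second lemma will let us remove a fixed proportion of the nodes of a rule while preserving linear constraints.

\begin{lemma}\label{lem:colour}
Let $0<\beta<1$ and $\delta>0$. Let $z_1,\dots,z_m\in\CC^M$, and suppose that $J=\sum z_iz_i^*$ satisfies $\tr J\le\delta^2m$. Let $F_1,\dots,F_m$ be vectors in a real Euclidean space with $\sum|F_i|\le m$. Let $E\subset\RR^m$ be a subspace of dimension at least $\beta m$. There is $s\in E\cap[-1,1]^m$, with at least $\beta m/4$ coordinates equal to $-1$, such that
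\[
\Big\|\sum s_iz_iz_i^*\Big\|\le\delta\big(1+108\beta^{-2}\|J\|\big),\qquad
\Big|\sum s_iF_i\Big|\le11\beta^{-1}\sqrt m .
\]
\end{lemma}

\begin{proof}
We work on the span of the $z_i$, where $J$ is positive definite. (If the span is trivial, all traces below are zero.) Write $X(s)=\sum s_iz_iz_i^*$, $F(s)=\sum s_iF_i$ and $\kappa=\beta^2/36$. Consider the pairs $(s,u)$ with $s\in E\cap[-1,1]^m$ and $u\ge0$ for which both matrices $\delta I+uJ\pm X(s)$ are positive definite. Let $R_\pm$ be their inverses, and define
\[
\Phi=\tr(JR_+)+\tr(JR_-),\qquad
\Xi(s,u)=|s|^2-\frac{\Phi}{\delta}-\frac{\kappa mu}{\delta}-\kappa|F(s)|^2 .
\]
We have $\Xi(0,0)=-2\delta^{-2}\tr J\ge-2m$. On the set where $\Xi\ge-2m$,
\begin{equation}\label{eq:level}
\Phi\le3\delta m,\qquad u\le3\delta/\kappa,\qquad|F(s)|^2\le3m/\kappa .
\end{equation}
In particular, $u$ and $R_\pm$ are bounded on this set. It is therefore compact, and $\Xi$ has a maximizer $(s,u)$. Both norm estimates follow from \eqref{eq:level} and $\pm X(s)\preceq\delta I+uJ$.

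It remains to count the coordinates with $|s_i|=1$. Increasing $u$ is always allowed, so $\partial_u\Xi\le0$ at the maximizer. That is,
\[
\Psi:=\sum_\pm\tr(JR_\pm JR_\pm)\le\kappa m .
\]
Let $E'$ consist of the $y\in E$ that vanish wherever $|s_i|=1$. For such $y$, the function $t\mapsto\Xi(s+ty,u)$ is defined near $0$ and is maximal there. Its coefficient of $t^2$ is nonpositive, so
\[
|y|^2\le\frac1\delta\sum_\pm\big\|R_\pm^{1/2}X(y)R_\pm J^{1/2}\big\|_2^2+\kappa|F(y)|^2,\qquad y\in E'.
\]
The right side is a positive semi-definite quadratic form on $\RR^m$. Its matrix $H$ has at least $\dim E'$ eigenvalues that are $\ge1$. Put
\[
a_i=\sum_\pm z_i^*R_\pm z_i,\qquad b_i=\sum_\pm z_i^*R_\pm JR_\pm z_i .
\]
Then $\sum a_i=\Phi$, $\sum b_i=\Psi$, and $H_{ii}\le a_ib_i/\delta+\kappa|F_i|^2$. Since $(H^{1/2})_{ii}\le H_{ii}^{1/2}$, the Cauchy--Schwarz inequality gives
\[
\dim E'\le\tr H^{1/2}\le\sqrt{\Phi\Psi/\delta}+m\sqrt\kappa\le(\sqrt3+1)m\sqrt\kappa\le\beta m/2 .
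\]
Hence at least $\dim E-\dim E'\ge\beta m/2$ coordinates of $s$ equal $\pm1$. One of $s$ and $-s$ has the required properties.
\end{proof}

We recall two classical facts. The first is the Richter--Tchakaloff theorem \cite[Theorem 1.24]{Schm}. The second follows from Lidskii's theorem \cite[Section III.4]{Bhatia}.

\begin{prop}\label{prop:classical}
{\rm(a)} Given finitely many real functions that are integrable for a positive measure, there is a finitely supported positive measure that gives them the same integrals.

{\rm(b)} For Hermitian matrices $A,B$ and $1\le p\le\infty$, the $\ell^p$ distance between their decreasingly ordered eigenvalues is at most $\|A-B\|_p$.
\end{prop}

\begin{lemma}\label{lem:discrete}
Let $0<\beta<1$ and $0<d\le N$. Let $z:\WW\to\CC^M$ be square integrable, with $\int zz^*d\mu^*\preceq I$ and $\int|z|^2d\mu^*\le d$. Let $F$ be a measurable map from $\WW$ to a real Euclidean space, with $\int|F|d\mu^*\le1$. Let $f_1,\dots,f_D$ be real integrable functions, where $D+2\le(1-\beta)N$. There is a positive measure $\nu$ with at most $N$ nodes that integrates $f_1,\dots,f_D$ and $|z|^2$ exactly, and satisfies
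\[
\Big\|\int zz^*\,d(\nu-\mu^*)\Big\|\le C\sqrt{d/N},\qquad
\Big|\int F\,d(\nu-\mu^*)\Big|\le C/\sqrt N .
\]
The constant $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:classical}(a), some finitely supported positive measure $\nu_0$ integrates $f_1,\dots,f_D$, $zz^*$, $F$ and $|F|$ exactly. We construct positive measures $\nu_t$, all exact for the $D+2$ functions $f_1,\dots,f_D,|z|^2,|F|$. Write $J_t=\int zz^*d\nu_t$.

Suppose that $\nu_t$ has $m=m_t>N$ nodes $w_i$, with weights $c_i>0$. Let $E$ consist of the $s\in\RR^m$ with $\sum s_ic_if(w_i)=0$ for each of these $D+2$ functions $f$. Then $\dim E\ge m-(1-\beta)N\ge\beta m$. Apply Lemma~\ref{lem:colour} with
\[
z_i=\sqrt{c_i}\,z(w_i),\qquad F_i=mc_iF(w_i),\qquad\delta=\sqrt{d/m},
\]
and give $\nu_{t+1}$ the weights $(1+s_i)c_i$. Exactness is preserved, $m_{t+1}\le(1-\beta/4)m_t$, and
\[
\|J_{t+1}-J_t\|\le C\sqrt{d/m_t}\,(1+\|J_t\|),\qquad
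\Big|\int F\,d(\nu_{t+1}-\nu_t)\Big|\le C/\sqrt{m_t}.
\]
Stop as soon as at most $N$ nodes remain. The geometric decrease gives $\sum m_t^{-1/2}\le CN^{-1/2}$, the sum being over the steps performed. Since $d\le N$, all the numbers $1+\|J_t\|$ are at most $2\prod_t(1+C\sqrt{d/m_t})\le C$. Summing the two estimates over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
n=\dim U,\qquad T=M\epsilon(U)^2,\qquad\beta=\frac{\eta}{2+2\eta},\qquad\theta=\frac{3T}{\beta\sqrt N}.
\]
By \eqref{eq:budget}, $n\le\sqrt N$ and $N\ge4$. A superscript $U$ or $V$ denotes the coordinatewise orthogonal projection of a vector valued function onto that space.

\emph{The spectrum of $\KK$.} By orthogonality,
\[
\KK=\int g^U(g^U)^*d\mu^*+\int(g-g^U)(g-g^U)^*d\mu^* .
\]
The first matrix has rank at most $n$. The second is positive semi-definite with trace at most $T$. Compressing to the kernel of the first and using Ky Fan's minimum principle, we get $\sum_{j>n}\sigma_j\le T$.

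Define $P,Q,\Theta$ as in Lemma~\ref{lem:perturb} with $A=\KK$, and let $z=\theta^{-1/2}\Theta g$. The matrix $J=\int zz^*d\mu^*$ has eigenvalues $\min(1,\sigma_j/\theta)$. Thus $J\preceq I$, and the rank $k$ of $P$ satisfies
\begin{equation}\label{eq:trace}
k\le\tr J\le n+T/\theta=n+\beta\sqrt N/3\le2\sqrt N\le N .
\end{equation}
In particular, $k^2\le n^2+\beta N$.

\emph{The exactness conditions.} We require $\nu$ to integrate exactly the Hermitian matrix function $Pgg^*P$, the functions $|f|^2$ with $f\in V$, and, if $\mu^*$ is finite, the constant $1$. These are $D\le k^2+D(V)+1$ real conditions. By \eqref{eq:budget},
\[
D+2\le\frac N{1+\eta}+\beta N=(1-\beta)N .
\]

\emph{The function $F$.} Consider the Hermitian matrix functions
\[
F^{(1)}=\theta zz^*,\qquad F^{(2)}=\theta\big(zz^*-z^V(z^V)^*\big),\qquad F^{(3)}=gg^*-g^V(g^V)^* .
\]
By \eqref{eq:trace}, $\theta\int|z|^2d\mu^*\le6T/\beta$. Since $\|\Theta\|\le1$, we also have $\theta\int|z-z^V|^2d\mu^*\le M\epsilon(V)^2$. Projection does not increase $L^2$ norms. Hence \eqref{eq:rankone} and the Cauchy--Schwarz inequality give $\int\|F^{(i)}\|_2\,d\mu^*\le b_i$, where
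\[
b_1=CM\epsilon(U)^2,\qquad b_2=CM\epsilon(U)\epsilon(V),\qquad b_3=2M\tn G\tn\epsilon(V).
\]
Let $F=(F^{(i)}/(3b_i))_{i=1}^3$, with the Frobenius norm on each component. Then $\int|F|d\mu^*\le1$.

\emph{The estimates.} Let $\nu$ be given by Lemma~\ref{lem:discrete} with $d=2\sqrt N$. It is a quadrature measure for $V$, and $P\hK P=P\KK P$. The matrix
\[
Z=\Theta(\hK-\KK)\Theta=\theta\int zz^*d(\nu-\mu^*)
\]
satisfies
\[
\|Z\|\le C\theta N^{-1/4}\le CTN^{-3/4}.
\]
The entries of $z^V(z^V)^*$ and $g^V(g^V)^*$ are integrated exactly. So the integrals of $F^{(1)},F^{(2)},F^{(3)}$ against $\nu-\mu^*$ are $Z$, $Z$ and $\hK-\KK$. This proves \eqref{eq:frob}, and also
\[
\|Z\|_2\le C\min(b_1,b_2)N^{-1/2}.
\]
Since $\|Z\|/\theta\le C$, Lemma~\ref{lem:perturb} gives a unitary $O$ with $\|\hK-O\KK O^*\|_p\le C\|Z\|_p$. Proposition~\ref{prop:classical}(b) now yields \eqref{eq:dinf} and \eqref{eq:dtwo}. Finally, $\pm(\hK-\KK)\preceq\varepsilon I\preceq\Delta(\KK+\lambda I)$ gives \eqref{eq:ridge}.
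\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\zeta=\epsilon(U)^2N^{-3/4}/\tn G\tn$. By total boundedness, there is a measurable map $\pi:\XX\to\XX$ with finite range such that $|G(w,x)-G(w,\pi(x))|\le\zeta$ for all $w,x$. For any probability measure $\nu$, replacing each $x_t$ by $\pi(x_t)$ changes the eigenvalues of $\KK$ and $\hK$ by at most $2M\zeta\tn G\tn$. We may therefore assume that $\rho$ has finitely many atoms $\xi_l$, with masses $\rho_l>0$.

Repeat the preceding construction with $g=(\sqrt{\rho_l}\,G(\cdot,\xi_l))_l$. The bounds used there for the integrals of $|g|^2$, $|g-g^U|^2$ and $|g-g^V|^2$ now hold with $1$ in place of $M$. We obtain a probability measure $\nu$, independent of $M$ and of the sample, and a unitary $O$. Put
\[
A=\int gg^*d\mu^*,\qquad B=\int gg^*d\nu,\qquad X=OA^{1/2},\qquad Y=B^{1/2}.
\]
Then $XP=YP$ and $\|XX^*-YY^*\|\le C\epsilon(U)^2N^{-3/4}$. Since $Qg=\sqrt\theta Qz$ and $|z|^2$ is integrated exactly, both $\tr(QAQ)$ and $\tr(QBQ)$ are at most $\theta\tr J\le C\epsilon(U)^2$. Consequently,
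\[
\|X-Y\|_2\le\|XQ\|_2+\|YQ\|_2\le C\epsilon(U).
\]

If $x_t=\xi_l$, let $a_t$ and $b_t$ be the $l$-th columns of $X$ and $Y$, divided by $\sqrt{\rho_l}$. The Gram matrices of $(a_t)$ and $(b_t)$ are $\KK$ and $\hK$. Hence $|a_t|,|b_t|\le\tn G\tn$, and the nonzero eigenvalues of $\KK$ and $\hK$ are those of $\sum a_ta_t^*$ and $\sum b_tb_t^*$. It follows that $\dd_\infty(\nu)\le\|\sum_t\Gamma_t\|$, where $\Gamma_t=a_ta_t^*-b_tb_t^*$.

The $\Gamma_t$ are independent and have mean $XX^*-YY^*$. By \eqref{eq:rankone}, $\EE\|\Gamma_t\|_2^2\le4\tn G\tn^2\|X-Y\|_2^2$. Estimating the centred sum in the Frobenius norm, we get
\[
\EE\Big\|\sum_t\Gamma_t\Big\|\le M\|XX^*-YY^*\|+2\sqrt M\,\tn G\tn\,\|X-Y\|_2 .\qedhere
\]
\end{proof}

\section{Fourier features}\label{sec:fourier}

\subsection{Lower bounds}\label{sec:lower}
The extremal example has about $\sqrt N$ equal nonzero eigenvalues, and the products of its features span a space of dimension slightly larger than $N$.

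Let $\nu$ be a real measure on $\ZZ_L$ with at most $N$ nodes and weights $c_j$. Write $\hat\nu(u)=\int\exp(2\pi iwu/L)\,d\nu(w)$ and $t=\hat\nu(0)$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:parseval}
\sum_{u\ne0}|\hat\nu(u)|^2=L\sum_jc_j^2-t^2\ge(L/N-1)\,t^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, use Theorem~\ref{thm:main} with $U=V_{\lfloor(1-\eta)\sqrt N\rfloor}$ and $V=\{0\}$. Condition \eqref{eq:budget} holds when $N\ge6/\eta$. Then apply $\dd_p\le\dd_2^{2/p}\dd_\infty^{1-2/p}$.

For the lower bound, the prime number theorem gives, for large $N$, a prime $r$ with
\[
(1+\eta/2)\sqrt N\le r\le(1+\eta)\sqrt N-1 .
\]
Put $k=r+1$, $L=r^2+r+1\ge(1+\eta)N$ and $a=e_k$. By Singer's theorem \cite{Singer}, there is a set $\mathcal D\subset\ZZ_L$ of size $k$ such that every nonzero residue is a difference of two elements of $\mathcal D$ in exactly one way. Let $\mu^*$ be the uniform probability measure on $\WW=\ZZ_L$. Let $\XX=\mathcal D\cup\{*\}$, and define
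\[
G(w,x)=a\exp(2\pi iwx/L)\quad(x\in\mathcal D),\qquad G(w,*)=0 .
\]
This example belongs to $\mathcal C$: take $V_n=\{0\}$ for $n<k$, and the span of the features for $n\ge k$.

Repeat each point of $\mathcal D$ exactly $m=\lfloor M/k\rfloor\ge M/(2k)$ times, and fill the data set with copies of $*$. Apart from $M-k$ zeros, $\KK$ has the eigenvalues of $ma^2I_k$, and $\hK$ has those of $ma^2H$, where $H=[\hat\nu(x-y)]_{x,y\in\mathcal D}$. By \eqref{eq:parseval},
\[
\|H-I\|_2^2=k(t-1)^2+\sum_{u\ne0}|\hat\nu(u)|^2\ge(t-1)^2+\eta t^2\ge\eta/2 .
\]
If $H$ is positive definite, it follows that
\[
\dd_p(\nu)=ma^2\|H-I\|_p\ge ma^2k^{1/p-1/2}\sqrt{\eta/2}.
\]
Otherwise $\tau_k\le0$, so $\dd_p(\nu)\ge ma^2$, which is larger. Since $k\le(1+\eta)\sqrt N$, the lower bound follows.
\end{proof}

In this example, exactness on the $k$-dimensional span of the features forces $H=I$, and hence the use of all $k^2-k+1$ nodes. Thus the quadratic number of nodes required in \eqref{eq:new} is in general needed for \eqref{eq:CLM} as well.

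The next proposition justifies the first two rows of the table in the introduction.

\begin{prop}\label{prop:barriers}
Let $N\ge1$, and let $\nu$ range over the real measures with at most $N$ nodes.

{\rm(a)} If $M\ge4N$, there are a member of $\mathcal C$ and a data set such that $\|\KK-\hK\|\ge Me_0e_{2N}/(6\sqrt N)$ for every $\nu$.

{\rm(b)} There is a member of $\mathcal C$ such that, for every $\nu$ and $M$, some data set has $\dd_\infty(\nu)\ge Me_0e_{2N}/4$.
\end{prop}

\begin{proof}
Let $\mu^*$ be the uniform probability measure on $\ZZ_{2N}$, and put $a=e_{2N}$. Both examples below belong to $\mathcal C$: take $V_n$ to be the constants for $1\le n<2N$, and all functions for $n\ge2N$.

(a) Let $\XX=\ZZ_{2N}$, $G(w,0)=e_0$, and $G(w,x)=a\exp(\pi iwx/N)$ for $x\ne0$. Repeat each $x\ne0$ exactly $m=\lfloor M/(4N)\rfloor\ge M/(8N)$ times. Let the remaining $m_0\ge M/2$ data points equal $0$, and let $v$ be the normalized indicator vector of these points. By \eqref{eq:parseval},
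\[
|(\KK-\hK)v|^2\ge m_0^2e_0^4(1-t)^2+m_0me_0^2a^2t^2\ge\frac{m_0me_0^2a^2}2\ge\frac{M^2e_0^2a^2}{32N}.
\]

(b) Take as features all functions $(e_0\pm a\mathbf 1_S)/2$ with $S\subset\ZZ_{2N}$. Given $\nu$, let $S$ be the complement of its support, and let $x_\pm$ index the two corresponding features. Compare the data set of $M$ copies of $x_+$ with that of $M$ copies of $x_-$. They have the same $\hK$, while their values of $\sigma_1$ differ by $Me_0a\mu^*(S)\ge Me_0a/2$.
\end{proof}

\subsection{The Gaussian kernel}
Let $\WW=\XX=\RR^q$ and $G(w,x)=\exp(iw\cdot x)$. Let $\mu^*$ be a probability measure for which $K(x,y)\to0$ as $|x-y|\to\infty$. This includes the Gaussian and Mat\'ern kernels. The exponent $3/4$ is exact for each such kernel.

\begin{theorem}\label{thm:gauss}
Let $N\ge1$, $2\le p\le\infty$, and let $\nu$ range over the positive measures with at most $N$ nodes. With absolute constants,
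\[
cMN^{-\frac34+\frac1{2p}}\le\sup_{x_1,\dots,x_M\in\RR^q}\ \inf_\nu\ \dd_p(\nu)\le CMN^{-\frac34+\frac1{2p}} .
\]
The upper bound holds for all $M$, and the lower bound for all multiples $M$ of $2\lceil\sqrt{2N}\rceil$. In contrast, for $M\ge8N$ some data set has $\|\KK-\hK\|\ge M/(9\sqrt N)$ for every $\nu$.
\end{theorem}

\begin{proof}
For $N\ge4$, the upper bound follows from Theorem~\ref{thm:main} with $U=V=\{0\}$ and $\eta=1/3$, by interpolating between $\dd_2$ and $\dd_\infty$. For $N<4$, take $\nu=0$.

For the lower bounds, we place the data at integer multiples of a long vector $h\in\RR^q$. Let $\nu$ have nodes $w_j$ and weights $c_j>0$. Put $\varphi(u)=\sum_jc_j\exp(iu\,w_j\cdot h)$ and $t=\varphi(0)$. We use a classical power sum argument \cite[Chapter 5]{Mont}. The Fej\'er kernel is nonnegative, so expanding the squares and keeping the diagonal terms gives
\[
\sum_{|u|<2N}\Big(1-\frac{|u|}{2N}\Big)|\varphi(u)|^2\ge2N\sum_jc_j^2\ge2t^2 .
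\]
Hence
\begin{equation}\label{eq:fejer}
\sum_{0<|u|<2N}|\varphi(u)|^2\ge t^2 .
\end{equation}

Let $r=\lceil\sqrt{2N}\rceil$ and $\mathcal D=\{0,1,\dots,r-1\}\cup\{r,2r,\dots,r^2\}$. This set has $k=2r\le5\sqrt N$ elements, and its differences include every integer $u$ with $|u|<2N$. By \eqref{eq:fejer}, the matrix $H=[\varphi(u-u')]_{u,u'\in\mathcal D}$ satisfies
\[
\|H-I\|_2^2\ge(1-t)^2+t^2\ge1/2 .
\]
Choose $h$, independently of $\nu$, so long that $H_0=[K(uh,u'h)]_{u,u'\in\mathcal D}$ satisfies $\|H_0-I\|_2\le k^{-1/2}/5$. Repeat each point $uh$, $u\in\mathcal D$, exactly $M/k$ times. Then
\[
\dd_p(\nu)\ge\frac Mk\big(\|H-I\|_p-\|H_0-I\|_p\big)\ge\frac M2\,k^{1/p-3/2}.
\]

For the last assertion, repeat each point $uh$, $0<|u|<2N$, exactly $m=\lfloor M/(8N)\rfloor$ times. Put the other $m_0\ge M/2$ points at the origin, and let $v$ be their normalized indicator vector. Let $\KK_\infty$ be the limit of $\KK$ as $|h|\to\infty$. By \eqref{eq:fejer},
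\[
|(\KK_\infty-\hK)v|^2\ge m_0^2(1-t)^2+m_0mt^2\ge M^2/(64N)
\]
for all $h$ and $\nu$. A sufficiently long $h$ completes the proof.
\end{proof}

Theorem~\ref{thm:gauss} is uniform in the dimension and in the diameter of the data. For the Gaussian kernel on a fixed cube, the Gauss--Hermite rules of \cite{CLM} converge faster than any power of $N$, and we claim no gain over them in that regime.

\section{The arc-cosine kernel on the unit sphere}\label{sec:sphere}

\subsection{Definitions}
Fix integers $q\ge2$ and $\ell\ge0$. Let $\WW=\XX=\mathbb S^q$, let $\mu^*$ be the normalized surface measure, and let $G(w,x)=(w\cdot x)_+^\ell$. For $\ell=0$ this means the indicator of $w\cdot x>0$. Up to a constant factor, $K$ is the arc-cosine kernel of order $\ell$. Let $\Pi_n$ be the space of spherical polynomials of degree less than $n$, and put $\gamma=(2\ell+1)/q$. Constants in this section depend on $q$ and $\ell$.

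We use two known facts. First, $G=\sum_k\lambda_k\mathcal Z_k$, where $\mathcal Z_k$ is the reproducing kernel of the spherical harmonics of degree $k$. For $k>\ell$, we have $\lambda_k=0$ if $k-\ell$ is even, and
\begin{equation}\label{eq:multiplier}
\lambda_k^2\asymp k^{-q-2\ell-1}\quad\text{if $k-\ell$ is odd};
\end{equation}
see \cite[Appendix D]{BachNN}. Second, if $\nu$ is a positive quadrature measure for $\Pi_n$ with $n\ge2$, then by \cite[Theorem 2.1]{Dai},
\begin{equation}\label{eq:MZ}
\int|f|^2d\nu\le C(r/n)^q\int|f|^2d\mu^*,\qquad f\in\Pi_r,\quad r\ge n .
\end{equation}

\subsection{Eigenvalue estimates}
Part (a) below is an application of Theorem~\ref{thm:main}. Part (b) needs no adaptation, because for the uniform distribution $\Pi_n$ is already spanned by eigenfunctions.

\begin{theorem}\label{thm:sphere}
{\rm(a)} For every data set and every $N\ge1$, there is a positive measure $\nu$ with at most $N$ nodes such that
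\[
\dd_\infty(\nu)\le CMN^{-3/4-\gamma/2},\qquad\dd_2(\nu)\le CMN^{-1/2-3\gamma/4}.
\]

{\rm(b)} Let $\nu$ be any positive quadrature measure for $\Pi_n$, $n\ge2$. If the data are independent and uniformly distributed, then
\[
\EE\,\dd_\infty(\nu)\le C\big(Mn^{-q-2\ell-1}+\sqrt M\,n^{-\ell-1/2}\big).
\]
\end{theorem}

\begin{proof}
(a) Partition $\RR^{q+1}$ into cubes of side $h\le1$. At most $Ch^{-q}$ of them meet the sphere. Let $S_h$ consist of the functions on the sphere that agree on each cube with a polynomial of degree at most $\ell$. Both $\dim S_h$ and $D(S_h)$ are at most $Ch^{-q}$.

The feature $G(\cdot,x)$ is such a polynomial on every cube that misses the hyperplane $w\cdot x=0$. The other cubes lie in a band $|w\cdot x|\le Ch$, which has measure at most $Ch$ and on which $|G|\le Ch^\ell$. So $\epsilon(S_h)=Ch^{\ell+1/2}$ is admissible.

For large $N$, choose $U=S_h$ with $h\asymp N^{-1/(2q)}$ and $V=S_{h'}$ with $h'\asymp N^{-1/q}$, so that \eqref{eq:budget} holds with $\eta=1/2$. Then $\epsilon(U)\le CN^{-\gamma/4}$ and $\epsilon(V)\le CN^{-\gamma/2}$, and Theorem~\ref{thm:main} applies. For bounded $N$, take $\nu=0$.

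(b) Write $G_x=G(\cdot,x)$, $p_x=\sum_{k<n}\lambda_k\mathcal Z_k(\cdot,x)$ and $r_x=G_x-p_x$. For uniformly distributed $x$ and all $w,w'$, orthogonality gives
\[
\EE\,p_x(w)r_x(w')=0,\qquad\EE\,r_x(w)r_x(w')=\sum_{k\ge n}\lambda_k^2\mathcal Z_k(w,w').
\]
Let $\mu$ be either of the probability measures $\mu^*$ and $\nu$. On $L^2(\mu)$, consider the operator $\Gamma_x=G_x\otimes G_x-p_x\otimes p_x$. Its mean is the integral operator with kernel $\sum_{k\ge n}\lambda_k^2\mathcal Z_k$. Each $\mathcal Z_k$ is positive semi-definite. By \eqref{eq:MZ}, the operator with kernel $\sum_{k<r}\mathcal Z_k$ has norm at most $C(r/n)^q$ for $r\ge n$. Grouping the degrees dyadically, we get
\[
\|\EE\Gamma_x\|\le C\sum_{i\ge0}(2^in)^{-q-2\ell-1}2^{iq}\le Cn^{-q-2\ell-1}.
\]
Both $G_x$ and $p_x$ have norm at most $1$ in $L^2(\mu)$; for $p_x$ this uses exactness. Since $\mathcal Z_k(w,w)\le Ck^{q-1}$, inequality \eqref{eq:rankone} gives
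\[
\EE\|\Gamma_x\|_2^2\le4\,\EE\|r_x\|_{L^2(\mu)}^2\le Cn^{-2\ell-1}.
\]
As in the proof of Theorem~\ref{thm:sample}, it follows that
\[
\EE\Big\|\sum_t\Gamma_{x_t}\Big\|\le C\big(Mn^{-q-2\ell-1}+\sqrt M\,n^{-\ell-1/2}\big).
\]
This bounds the expected $\ell^\infty$ distance between the eigenvalues of the Gram matrices of $(G_{x_t})$ and $(p_{x_t})$ in $L^2(\mu)$. The Gram matrix of $(p_{x_t})$ is the same for $\mu=\mu^*$ and $\mu=\nu$, so the triangle inequality completes the proof.
\end{proof}

The product rules of \cite[Section 4.2]{CLM} have $N\asymp n^q$ nodes. For them, the first term in (b) has order $MN^{-1-\gamma}$. No rule with $N$ nodes does better as $M\to\infty$. Indeed, $\hK$ has rank at most $N$, so $\dd_\infty\ge\sigma_{N+1}$. By the law of large numbers, $\sigma_{N+1}/M$ tends to the $(N+1)$-st eigenvalue of the integral operator of $K$, which has order $N^{-1-\gamma}$ by \eqref{eq:multiplier}. We do not know whether the exponents in (a) are optimal for these particular kernels.

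\section{Conclusion}
The eigenvalues of a Gram matrix can be reproduced by quadrature more accurately than the matrix itself. With $N$ nodes, the optimal worst-case error is $MN^{-3/4}$ times the square of the degree of approximation of the features in dimension about $\sqrt N$. The rule that attains it is exact on about $\sqrt N$ leading eigenvectors and balanced on the rest. Our construction needs these eigenvectors, for the data or for their distribution, so it describes how far a feature map can be compressed. Finding such a rule at a cost nearly linear in $M$ is a separate question, which we leave open.

\end{document}
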